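\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem*{infone}{Theorem \ref*{thm:class} (informal)}
\newtheorem*{inffour}{Theorem \ref*{thm:window} (informal)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kz}{\mathcal{K}_0}
\newcommand{\Kinf}{K_\infty}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xh}{\hat{x}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ric}{\textsf{Riccatitron}}

\title{The Limits of State Feedback in Adversarial Online Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foster and Simchowitz showed that a known linear system with known quadratic
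costs can be controlled under adversarial disturbances with polylogarithmic
regret to the best state feedback gain. Their controller is not itself a state
feedback law, since it acts on the last $\Theta(\log T)$ disturbances. We
determine how far it can be simplified. On every controllable system of
dimension at least two, once the benchmark class is large enough, every
deterministic learner of the form $u_t=-K_tx_t$ has \emph{linear} regret,
however it chooses its gains. In dimension one the best regret of such learners
drops from linear to logarithmic at an explicit threshold. We also find the
minimax regret as a function of the window length $m$. If the benchmark
controllers decay at rate $\gamma_0$, it is $\Theta(\log T+T\gamma_0^m/m)$ for
disturbance-action controllers and $\Theta(\log T+T\gamma_0^{2m}/(m\Lambda^2))$
for general controllers of gain $\Lambda$.
\end{abstract}

\section{Introduction}

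Online learning offers a way to design controllers that need no statistical
model of their environment and still perform nearly as well as a controller
tuned in hindsight. Before deploying such a method, one would like to know how
much of the existing control architecture has to change. The least intrusive
option is to keep a feedback loop and retune its gain as data arrive. This paper
asks when that option is enough, and what must be added when it is not.

We study the known linear system
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,
\]
with states $x_t\in\R^{d_x}$, inputs $u_t\in\R^{d_u}$, and arbitrary
disturbances $\bw=(w_t)$ with $\|w_t\|\le1$. The stage cost
$\ell(x,u)=x^\top R_xx+u^\top R_uu$ is fixed and known, with $R_x,R_u\succ0$. A
learner $\pi$ chooses $u_t$ after seeing $w_{1:t-1}$ and pays
$J_T(\pi;\bw)=\sum_{t\le T}\ell(x_t,u_t)$. Its regret is
\[
\Reg(\pi;\bw)=J_T(\pi;\bw)-\inf_{K\in\Kz}J_T(K;\bw),
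\]
where $K$ stands for the policy $u=-Kx$ and $\Kz$ is a class of strongly stable
gains whose closed loops decay at rate $\gamma_0$.

\paragraph{Is the relaxation necessary?}
The \Ric{} algorithm of \citet{FS20} has regret $O(\log^3T)$ on every
disturbance sequence. Following \citet{ABHKS19}, it leaves the benchmark class
and plays a \emph{disturbance-action policy} (DAP)
\begin{equation}\label{eq:dap}
u_t=-\Kinf x_t-\sum_{i=1}^mM_t^{[i]}w_{t-i},
\end{equation}
where $\Kinf$ is the LQR gain and $m\approx(1-\gamma_0)^{-1}\log T$. The stated
reason is that the cost is convex in $M$ but not in $K$. A distinctive feature
of their analysis is that the coefficients need not move slowly. This suggests
that a shorter window might do, or none at all: if $K_t$ may jump freely, then
$-K_tx_t$ can be any input whenever $x_t\ne0$. We show that it does not, even
with unlimited computation.

\subsection{Contributions}

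\begin{infone}
A controllable system admits a deterministic learner $u_t=-K_tx_t$ with
sublinear regret for every class $\Kz$ if and only if
\[
d_x=1\qquad\text{and}\qquad B^2R_x\le(1-A^2)R_u .
\]
If this holds strictly, regret $O(\log T)$ is attainable. If the condition
fails, the regret is $\Omega(T)$.
\end{infone}

The lower bound allows the gains $K_t$ to be unbounded and to depend on the
whole history. For $d_x\ge3$ it needs only $d_x+1$ comparators, all arbitrarily
close to $\Kinf$. Randomization does not restore logarithmic regret for learners
with $K_t\in\Kz$: even an oblivious adversary can force $\Omega(\sqrt T)$
(Theorem~\ref{thm:random}).

\paragraph{How long must the window be?}
Our second main result gives the whole tradeoff between regret and window length.

\begin{inffour}
Up to constants depending on the system and on $\Kz$, the minimax regret is
$\log T+T\gamma_0^m/m$ for learners of the form \eqref{eq:dap}. It is
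$\log T+T\gamma_0^{2m}/(m\Lambda^2)$ for learners that act with gain $\Lambda$
on the states, inputs and disturbances of the last $m$ rounds.
\end{inffour}

Polylogarithmic regret with a DAP therefore requires
$m\ge(1-o(1))\log T/\log(1/\gamma_0)$. As $\gamma_0\to1$, this matches the
window of \Ric{} including the leading constant. Feeding back past states and
inputs with bounded gain halves the required window and can do no better.

\subsection{Our approach: Blind directions}

Take $A=0$, $B=(1,0)^\top$, identity costs, and the two comparators
$u=\pm\gamma(x^{(1)}+x^{(2)})$. After an impulse $(0,\eps)$ they play
$\pm\gamma\eps$, and one round later both play $\gamma^2\eps$. Their average
first plays $0$ and arrives at the origin. It then plays $\gamma^2\eps$
\emph{from the origin}, which no state feedback law can do.

The learner nevertheless has to imitate this average. A disturbance along
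$(1,-1)$ is invisible to both comparators, so the adversary can use it to bet
against any deviation from the average. The bet earns an amount linear in
$\eps$, while the disagreement between the comparators costs only $O(\eps^2)$.
The main work is to find such a \emph{blind direction} in every system of
dimension at least two, and to show that the learner cannot hide its deviation
from it. For longer windows we replace the two signs by roots of unity.

\subsection{Related work}

\paragraph{Logarithmic regret for known systems.}
\citet{Sim20} extended the result of \citet{FS20} to changing strongly convex
costs and partial observation. \citet{Xu26} obtained $O(d_xd_u\log T)$ regret by
tracking an exponentially weighted average of the comparators' trajectories,
using a variance argument of \citet{HZC22}. All of these controllers are
improper. Our upper bounds for finite windows start from Xu's averaging idea,
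and what we add is the exact price of fitting the average into a window.

\paragraph{Learning a feedback gain.}
\citet{CHKLMT18} obtain $\sqrt T$ regret under stochastic noise by updating a
gain through a semidefinite relaxation. Under adversarial noise, the
deterministic gradient method of \citet{LPALYW23} has a local regret guarantee
for nonconvex classes. Theorem~\ref{thm:class} shows that for linear feedback
this cannot be upgraded to sublinear regret. \citet{NII26} switch randomly among
$N$ controllers and obtain $O(\sqrt{T\log N})$ against an oblivious adversary.
Outside control, a well-known gap between proper and improper learning occurs in
logistic regression \citep{HKL14,FKLMS18}.

\paragraph{Lower bounds.}
\citet{FS20} and \citet{Sim20} prove limitations of analyses that bound the
movement of the iterates. The lower bounds of \citet{MGSH21} concern unknown
time-varying systems, and those of \citet{KDK23} concern the memory of the loss.
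\citet{RAH26} bound the number of filters needed to predict a linear system. We
know of no earlier lower bound for the present problem that depends on the form
of the learner's control law.

\subsection{Preliminaries}

\paragraph{Linear control theory.}
We assume that $(A,B)$ is stabilizable and that $B$ has full column rank. Let
$P\succ0$ solve the discrete algebraic Riccati equation, and set
$\Sigma=R_u+B^\top PB$, $\Kinf=\Sigma^{-1}B^\top PA$ and $F=A-B\Kinf$. For a
pair $(x,u)$ write $\xh=Ax+Bu$ and $v=u+\Kinf x$, so that $\xh=Fx+Bv$.
Completing the square gives
\begin{equation}\label{eq:square}
\ell(x,u)+\|\xh\|_P^2=\|x\|_P^2+\|v\|_\Sigma^2 .
\end{equation}
This is the noiseless, infinite-horizon case of the advantage formula of
\citet{FS20}. Taking $v=0$ shows that $\|Fx\|_P\le\rho\|x\|_P$ for some
$\rho\in(0,1)$.

\paragraph{The benchmark.}
Fix $\kappa_0\ge1$ and $\gamma_0\in(0,1)$. The class $\Kz$, assumed nonempty,
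consists of all $K$ with $\|K\|\le\kappa_0$ such that $A-BK=HLH^{-1}$ for some
$H,L$ with $\|H\|\|H^{-1}\|\le\kappa_0$ and $\|L\|\le\gamma_0$. Then
$\|(A-BK)^j\|\le\kappa_0\gamma_0^j$, so the comparator states $x_t^K$ are
uniformly bounded and $J_T(K;\bw)\le C\sum_t\|w_t\|^2$. Every stabilizing gain
is interior to $\Kz$ once $\kappa_0$ is large and $\gamma_0$ is close to $1$.

\paragraph{Learners.}
A \emph{state feedback learner} plays $u_t=-K_tx_t$, and it is \emph{proper} if
$K_t\in\Kz$. A \emph{DAP learner of length $m$} plays \eqref{eq:dap}. In both
cases the matrices are arbitrary functions of the history. A learner has
\emph{window $m$ and gain $\Lambda$} if
\[
\|u_t\|\le\Lambda r_t,\qquad
r_t=\max\{\|x_t\|,\|x_{t-i}\|,\|u_{t-i}\|,\|w_{t-i}\|:1\le i\le m\}.
\]
This covers every autoregressive controller with bounded, history-dependent
coefficients. These definitions restrict the control law, not the storage used
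to compute it. Learners are deterministic unless stated otherwise, as \Ric{} is.
We may therefore let the adversary see $u_t$ before choosing $w_t$, since the
resulting sequence can be computed in advance.

\paragraph{Additional notation.}
Signals vanish at times $t\le0$, and $T\ge2$. The symbols $c,C$ denote positive
constants that may change from line to line. They depend only on
$(A,B,R_x,R_u,\kappa_0,\gamma_0)$, and never on $T$, $m$ or $\Lambda$.

\subsection{Organization}
Section~\ref{sec:main} states the classification and its ingredients.
Section~\ref{sec:rest} proves the central lower bound, and
Section~\ref{sec:window} treats finite windows. The appendices contain the
remaining proofs.

\section{Linear regret for state feedback}\label{sec:main}

When $d_x=1$, define $\theta=(1-A^2)R_u/B^2-R_x$.

\begin{theorem}\label{thm:class}
Let $(A,B)$ be controllable.
\begin{enumerate}
\item[(a)] Suppose that $d_x\ge2$, or that $d_x=1$ and $\theta<0$. There is a
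stabilizing gain $K_\circ$ such that, whenever $K_\circ$ is interior to $\Kz$,
every state feedback learner has $\sup_{\bw}\Reg\ge cT-C$. If $d_x\ge3$, one can
take $K_\circ=\Kinf$. If $d_u<d_x$, one can take any stabilizing gain.
\item[(b)] Suppose that $d_x=1$ and $\theta\ge0$. For every $\Kz$, some proper
learner has $\sup_{\bw}\Reg\le C\log T$ if $\theta>0$, and
$\sup_{\bw}\Reg\le C\sqrt T$ if $\theta=0$.
\end{enumerate}
\end{theorem}

The proof uses blind directions when $d_x\ge2$. When $d_x=1$ there are none, and
the answer is decided by a convexity property of the frequency response.

\subsection{Blind gains}

\begin{definition}\label{def:blind}
A stabilizing gain $K_\circ$ is \emph{blind} if there is a subspace
$\{0\}\ne V\subsetneq\R^{d_x}$ such that either \textup{(i)} $K_\circ V=\{0\}$,
or \textup{(ii)} $K_\circ=\Kinf$ and $FV\subseteq V$.
\end{definition}

\begin{lemma}\label{lem:blind}
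Every controllable system with $d_x\ge2$ has a blind gain. If $d_x\ge3$, then
$\Kinf$ is blind. If $d_u<d_x$, then every stabilizing gain is blind.
\end{lemma}
\begin{proof}
A real matrix has an invariant subspace of dimension one or two, which settles
$d_x\ge3$. If $d_u<d_x$, every gain vanishes on a line. The remaining case is
$d_x=d_u=2$, where $B$ is invertible. If $A$ is not a multiple of the identity,
choose $b\ne0$ that is not an eigenvector of $A$. Then $(A,b)$ is controllable,
so some gain of rank at most one is stabilizing, and (i) holds. If $A$ is a
multiple of the identity, then $F=(I+BR_u^{-1}B^\top P)^{-1}A$ has a real
eigenvector, because $BR_u^{-1}B^\top P$ is similar to a symmetric matrix. So
(ii) holds.
\end{proof}

The next theorem applies to all learners. It says that any no-regret algorithm,
including \Ric, can be made to apply a non-negligible input at the exact origin
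in a constant fraction of the rounds.

\begin{theorem}\label{thm:rest}
Let $(A,B)$ be controllable and let the interior of $\Kz$ contain a blind gain.
For every learner there is a disturbance sequence on which
\[
\Reg\ \ge\ cT-C\bigl(1+\#\{t\le T:\ x_t=0,\ \|u_t\|>c\}\bigr).
\]
\end{theorem}

\subsection{Hidden convexity in dimension one}\label{sec:scalar}

Let $d_x=1$, and write $a=A$, $q=R_x$ and $r=R_u/B^2$. The stage cost is the
positive definite form
\[
Q(x,\xh)=qx^2+r(\xh-ax)^2=(r-\theta)x^2-2ra\,x\xh+r\xh^2 .
\]
We index gains by their poles $\alpha=A-BK$, so that $\Kz$ becomes a compact
interval $I\subseteq[-\gamma_0,\gamma_0]$. Put
\[
\phi(\alpha)=Q(1,\alpha),\qquad N(\alpha,\omega)=1+\alpha^2-2\alpha\cos\omega,
\qquad f=\phi/N .
\]
Let $\bw$ be finitely supported, with Fourier transform $\tilde w$. By
Parseval's identity, the infinite-horizon cost of the pole $\alpha$ is
\begin{equation}\label{eq:parseval}
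L(\alpha;\bw)=\frac1{2\pi}\int_{-\pi}^{\pi}f(\alpha,\omega)\,|\tilde w(\omega)|^2\,d\omega .
\end{equation}
If $w_t=0$ for $t>T$, then $0\le L(\alpha;\bw)-J_T(\alpha;\bw)\le C$ on $I$.

\begin{lemma}\label{lem:convex}
Let $\tau(\alpha)=\int_0^\alpha(1-s^2)\phi(s)^{-2}ds$. If $\theta\ge0$, then
$\partial^2f/\partial\tau^2\ge c\theta$ for all $\alpha\in I$ and all $\omega$.
\end{lemma}
\begin{proof}
Let $g=N/\phi$. With primes denoting derivatives in $\alpha$, expansion gives
\[
\frac{\partial g}{\partial\tau}=\frac{N'\phi-N\phi'}{1-\alpha^2}
=2r(a-\cos\omega)-2\theta\,\frac{\alpha-\cos\omega}{1-\alpha^2},
\qquad\text{so}\qquad
\frac{\partial^2g}{\partial\tau^2}=-\frac{2\theta N\phi^2}{(1-\alpha^2)^3}.
\]
Since $f=1/g$, we have $\partial_\tau^2f\ge-g^{-2}\partial_\tau^2g\ge c\theta$.
\end{proof}

The next two lemmas are proved in Appendix~\ref{app:main}. The first follows the
leader in the coordinate $\tau$. The second exploits the failure of convexity at
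$\omega=\pi/2$, where the state can vanish in every other round.

\begin{lemma}\label{lem:scalarup}
Part \textup{(b)} of Theorem~\ref{thm:class} holds.
\end{lemma}

\begin{lemma}\label{lem:scalarlow}
If $\theta<0$, the top eigenvector of $Q$ is $(1,\alpha_0)$ with $|\alpha_0|<1$.
If $\alpha_0$ is interior to $I$, every state feedback learner has
$\sup_{\bw}\Reg\ge cT-C$.
\end{lemma}

\paragraph{Putting everything together.}
A state feedback learner plays $u_t=0$ whenever $x_t=0$, so the count in
Theorem~\ref{thm:rest} is zero. With Lemma~\ref{lem:blind}, this proves
Theorem~\ref{thm:class} for $d_x\ge2$. Lemmas~\ref{lem:scalarup}
and~\ref{lem:scalarlow} prove it for $d_x=1$.

\subsection{Randomized learners}

Theorem~\ref{thm:class}(a) holds on every sample path of a randomized learner if
the adversary sees $u_t$ before choosing $w_t$. It fails for an oblivious
adversary: the algorithm of \citet{NII26}, run on a $1/T$-net of $\Kz$, is
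proper and has expected regret $O(\sqrt{T\log T})$. This rate is nearly optimal
among proper learners, as we prove in Appendix~\ref{app:random}.

\begin{theorem}\label{thm:random}
Let $A=0$, $B=R_x=I_3$, $R_u=\mathrm{diag}(15,1,15)$, $\kappa_0=1$ and
$\gamma_0=1/8$. For every $T\ge4$ and every randomized proper learner, some
fixed disturbance sequence gives $\E\,\Reg\ge c\sqrt T$.
\end{theorem}

\section{Proving Theorem \ref*{thm:rest}: Inputs at the origin}\label{sec:rest}

The proof has three steps.
\begin{enumerate}
\item We choose comparators whose average keeps moving after an impulse,
whatever common shift is then applied to their states (Section~\ref{sec:mix}).
\item We show that a blind direction turns a gap between the learner and this
average into regret, at first order (Section~\ref{sec:strike}).
\item We build an adversary that repeatedly puts the learner at the origin and
collects the gap (Section~\ref{sec:adv}).
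\end{enumerate}
Let $K_\circ$ and $V$ be as in Definition~\ref{def:blind}, and let
$F_\circ=A-BK_\circ$. Fix a unit vector $p\perp V$ and a nonzero $y\in V$ with
$\|y\|,\|Ay\|\le1$. Set
\[
(h,y')=(R_xy,\,-Ay)\ \text{ in case (i)},\qquad (h,y')=(Py,\,0)\ \text{ in case (ii)}.
\]
The comparators have the form $K_s=K_\circ-s\,ap^\top$, with $s\in\R$ and a
fixed $a\in\R^{d_u}$. They all agree with $K_\circ$ on $V$. With $b=Ba$, their
closed loops are $F_s=F_\circ+s\,bp^\top$.

\subsection{An average that cannot be stopped}\label{sec:mix}

\begin{lemma}\label{lem:mix}
Let $L=d_x(d_x+1)$. There are $a\in\R^{d_u}$, $\mu>0$, and a set $S$ of $d_x+1$
reals with $K_s\in\Kz$ for $s\in S$, such that for $s$ uniform on $S$,
\[
\max_{1\le j\le L}\bigl|h^\top\E[F_s^j(\xi+sb)]\bigr|\ge\mu
\qquad\text{for all }\xi\in\R^{d_x}.
\]
\end{lemma}
\begin{proof}
Let $\Gamma(z)=(I-zF_\circ)^{-1}$, $g(z)=h^\top\Gamma(z)b$ and
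$k(z)=zp^\top\Gamma(z)b$. Since $(F_\circ,B)$ is controllable, each of $g$ and
$k$ vanishes identically only for $a$ in a proper subspace. Choose $a$ outside
both subspaces.

As $k(0)=0$, the rational function $k$ is nonconstant. Hence for all but
finitely many real $s\ne0$ there is $z_s\in\mathbb C$ with
\[
k(z_s)=1/s,\qquad g(z_s)\ne0,\qquad\det(I-z_sF_\circ)\ne0 .
\]
Let $S$ consist of $d_x+1$ such values, small enough that $K_s\in\Kz$. The
points $z_s$ are distinct.

Fix $\xi$ and write $\chi_j=h^\top\E[F_s^j(\xi+sb)]$. The Sherman--Morrison
formula gives
\[
\sum_{j\ge0}\chi_jz^j=h^\top\Gamma(z)\xi
+g(z)\bigl(1+zp^\top\Gamma(z)\xi\bigr)\,\E\frac{s}{1-sk(z)} .
\]
The polynomial $\det(I-zF_\circ)(1+zp^\top\Gamma(z)\xi)$ has degree at most
$d_x$ and equals $1$ at $z=0$. It is therefore nonzero at some $z_s$. At that
point exactly one term of the expectation is singular, so the right side has a
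pole. Thus $\chi_j\ne0$ for some $j\ge1$.

By the Cayley--Hamilton theorem for $\bigoplus_{s\in S}F_s$, the sequence
$(\chi_j)$ obeys a linear recurrence of order $L$. So
$(\chi_1,\dots,\chi_L)\ne0$. As $\xi$ varies, this vector ranges over an affine
subspace that misses the origin, and such a subspace is at positive distance
from the origin.
\end{proof}

\subsection{Charging for a deviation}\label{sec:strike}

A superscript $s$ refers to the trajectory of $K_s$. Let $\|x\|_{P_s}^2$ be the
total cost of $K_s$ from state $x$ without disturbances, so that
$\ell(x,-K_sx)+\|F_sx\|_{P_s}^2=\|x\|_{P_s}^2$. Define
\[
D_t=\sum_{j\le t}\bigl(\ell(x_j,u_j)-\E\,\ell(x_j^s,u_j^s)\bigr),\qquad
\Phi_t=D_{t-1}+\|x_t\|_P^2-\E\|x_t^s\|_{P_s}^2 .
\]
Then $\Reg\ge D_T$ and $\Phi_1=0$. By \eqref{eq:square},
\begin{equation}\label{eq:inc}
\Phi_{t+1}-\Phi_t=\|v_t\|_\Sigma^2+\|\xh_t+w_t\|_P^2-\|\xh_t\|_P^2
-\E\bigl[\|\xh_t^s+w_t\|_{P_s}^2-\|\xh_t^s\|_{P_s}^2\bigr].
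\end{equation}
The increment equals $\|v_t\|_\Sigma^2$ when $w_t=0$, and in every round
\begin{equation}\label{eq:crude}
\Phi_{t+1}-\Phi_t\ge-C\bigl(\|\xh_t\|^2+\max_s\|\xh_t^s\|^2+\|w_t\|^2\bigr).
\end{equation}

\begin{lemma}\label{lem:strike}
If $(w_t,w_{t+1})=\pm(y,y')$, then for any learner
$\Phi_{t+2}\ge\Phi_t\pm2h^\top(\xh_t-\E\xh_t^s)$.
\end{lemma}
\begin{proof}
By symmetry it suffices to treat the plus sign.

In case (i), $x_{t+1}=\xh_t+y$ and $x_{t+2}=A\xh_t+Bu_{t+1}$. Applying
\eqref{eq:square} to the pair $(\xh_t,u_{t+1})$ gives
\[
\ell(x_{t+1},u_{t+1})+\|x_{t+2}\|_P^2-\|\xh_t\|_P^2\ \ge\ 2h^\top\xh_t+\|y\|_{R_x}^2 .
\]
Since $K_sy=0$, each comparator plays $u_{t+1}^s=-K_s\xh_t^s$, and it satisfies
the same relation with equality and with $P_s$ in place of $P$. Now
$\Phi_{t+2}-\Phi_t$ equals $\|v_t\|_\Sigma^2$, plus the learner's left side,
minus the average of the comparators' left sides. The claim follows.

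In case (ii), summing \eqref{eq:square} along a noiseless trajectory of $K_s$
shows that $P_s\succeq P$. The noiseless trajectory from $y$ stays in $V$, where
$K_s=\Kinf$, so $y^\top(P_s-P)y=0$. Hence $P_sy=Py=h$. Now apply \eqref{eq:inc}
in rounds $t$ and $t+1$.
\end{proof}

\subsection{The adversary}\label{sec:adv}

Let $\eps\in(0,1)$ be small. Until we fix it, constants do not depend on $\eps$.
The adversary alternates between \emph{idle} rounds, in which $w_t=0$, and
\emph{episodes}. Outside an episode, it starts a new one in the first round
$\tau$ in which $\xh_\tau$ and all $\xh_\tau^s$ have norm at most $\eps^2$. The
episode proceeds as follows.
\begin{enumerate}
\item \emph{Seed.} Play $w_\tau=\eps p$. By \eqref{eq:crude}, $\Phi$ falls by at
most $C_1\eps^2$ for a constant $C_1$.

\item \emph{Erase.} If $\|v_{\tau+1}\|_\Sigma^2\ge(C_1+1)\eps^2$, play
$w_{\tau+1}=0$ and end the episode. Otherwise
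$\xh_{\tau+1}=Fx_{\tau+1}+Bv_{\tau+1}=O(\eps)$, and the adversary plays
$w_{\tau+1}=-\xh_{\tau+1}$. With $\xi=F_\circ p+w_{\tau+1}/\eps=O(1)$, we get
\[
x_{\tau+2}=0,\qquad x_{\tau+2}^s=\eps(\xi+sb)+O(\eps^2).
\]

\item \emph{Wait.} Let $j$ attain the maximum in Lemma~\ref{lem:mix} for this
$\xi$, and set $t_*=\tau+1+j$. Each round $t=\tau+2,\dots,t_*$ starts with
$x_t=0$. If $\|u_t\|>\eps^2$, call the round a \emph{kick}, play $w_t=0$, and
end the episode. Otherwise $\xh_t=O(\eps^2)$, and if $t<t_*$ the adversary plays
$w_t=-\xh_t$.

\item \emph{Strike.} In round $t_*$ we have $\xh_{t_*}=O(\eps^2)$ and
$\xh_{t_*}^s=\eps F_s^j(\xi+sb)+O(\eps^2)$. Play $\pm(y,y')$ with the favorable
sign and end the episode. By Lemmas~\ref{lem:mix} and~\ref{lem:strike}, $\Phi$
rises by at least $2\mu\eps-O(\eps^2)$.
\end{enumerate}
An episode lasts at most $L+3$ rounds. By \eqref{eq:crude}, each round before
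the strike lowers $\Phi$ by at most $O(\eps^2)$. Fix $\eps$ so small that all
disturbances have norm at most $1$ and every episode ending in a strike raises
$\Phi$ by at least $\eps^2$. An episode ending in step 2 does so as well. An
episode that ends in a kick, or is still running, lowers $\Phi$ by at most $C$.
Idle rounds do not lower it. So if $n_t$ episodes have started and $N_t$ kicks
have occurred by round $t$, then
\[
\Phi_t\ge\psi_t:=\eps^2n_t-C(1+N_t).
\]

\paragraph{From the potential to the regret.}
Choose $\beta\ge1$ with $P\preceq\beta R_x$. The comparators' stage costs are
bounded, so
\[
\psi_t\le\Phi_t\le D_{t-1}+\beta\ell(x_t,u_t)\le D_{t-1}+\beta(D_t-D_{t-1})+C .
\]
Since $|\psi_t-\psi_{t-1}|\le C$, this gives
$D_t-\psi_t\ge(1-1/\beta)(D_{t-1}-\psi_{t-1})-C$. By induction,
\begin{equation}\label{eq:episodes}
D_T\ge\eps^2n_T-C(1+N_T).
\end{equation}

\paragraph{Counting rounds.}
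In an idle round, $\xh_t$ or some $\xh_t^s$ has norm above $\eps^2$, so
$\ell(x_t,u_t)+\E\ell(x_t^s,u_t^s)\ge c$. The sum of this quantity over all
rounds is $D_T+2\E J_T(K_s;\bw)\le D_T+Cn_T$, because disturbances vanish
outside episodes. Hence
\[
T\le(L+3)n_T+c^{-1}(D_T+Cn_T).
\]
Bounding $n_T$ by \eqref{eq:episodes} and rearranging gives
$D_T\ge cT-C(1+N_T)$. Every kick has $x_t=0$ and $\|u_t\|>\eps^2$, so
Theorem~\ref{thm:rest} follows. \qed

\section{General windows}\label{sec:window}

\begin{theorem}\label{thm:window}
For $m\ge1$ and $\Lambda\ge1$, let
\[
\mathcal R_{\rm dap}=\log T+\frac{T\gamma_0^m}{m},\qquad
\mathcal R_{\rm win}=\log T+\frac{T\gamma_0^{2m}}{m\Lambda^2}.
\]
\begin{enumerate}
\item[(a)] There is a system with $d_x=4$ and $d_u=2$ on which the following
holds for all $\kappa_0\ge3$ and $\gamma_0\in(0,1)$. Every DAP learner of length
$m$ has $\sup_{\bw}\Reg\ge c\mathcal R_{\rm dap}-C$. Every learner with window
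$m$ and gain $\Lambda$ has $\sup_{\bw}\Reg\ge c\mathcal R_{\rm win}-C$.
\item[(b)] On every system, some DAP learner of length $m$ with
$\|M_t^{[i]}\|\le C$ has $\sup_{\bw}\Reg\le C\mathcal R_{\rm dap}$. For every
$\Lambda\ge C$, some learner with window $m$ and gain $\Lambda$ has
$\sup_{\bw}\Reg\le C\mathcal R_{\rm win}$.
\end{enumerate}
\end{theorem}

On the system of part (a), the shortest DAP with regret $O(\log T)$ thus has
length
\[
\frac{\log T-2\log\log T}{\log(1/\gamma_0)}+O(1).
\]
For a large constant gain, the shortest general window is half of this. We prove
(a) here and (b) in Appendix~\ref{app:window}. The learners in (b) enumerate a
net of $\Kz$, so their running time is polynomial in $T$ only in fixed
dimension.

\paragraph{The system.}
Identify $\R^4$ with $\mathbb C^2$ and $\R^2$ with $\mathbb C$, and write
$\langle\cdot,\cdot\rangle$ for the real inner product. Let $A=0$, $Bu=(u,0)$,
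and let both cost matrices be identities. Then $\Kinf=0$. For
$|\zeta|\le\gamma_0$, the controller $u=\zeta(x^{(1)}+x^{(2)})$ has closed loop
$H\,\mathrm{diag}(\zeta,0)H^{-1}$ with
$H=H^{-1}=\bigl(\begin{smallmatrix}1&1\\0&-1\end{smallmatrix}\bigr)$. Since
$\|H\|^2<3$, it belongs to $\Kz$.

We use disturbances $w_t=(y_t,z_t-y_t)$ with $|y_t|\le\frac12$ and
$|z_t|\le\frac14$, so that $\|w_t\|\le1$. The comparators' inputs do not depend
on $(y_t)$, and the cost of any policy has a simple form:
\begin{equation}\label{eq:example}
u_t^\zeta=\sum_{j<t}\zeta^{t-j}z_j,\qquad
J_T=\sum_{t<T}\bigl(2|u_t|^2+2\langle y_t,u_t\rangle+\|w_t\|^2\bigr)+|u_T|^2 .
\end{equation}

The adversary has parameters $n,\eps,\delta$ and a distribution for $\zeta$. Let
$N=\lfloor(T-2)/n\rfloor$. Set $z_\tau=\eps$ at the times $\tau=1+kn$,
$0\le k<N$, and $z_t=0$ otherwise. Write $\bar u_t=\E u_t^\zeta$ and
$\Delta_t=u_t-\bar u_t$. If $|\Delta_t|\ge\delta$, the adversary \emph{strikes}
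by playing $y_t=\Delta_t/(2|\Delta_t|)$. Otherwise it plays $y_t=0$. We call the
rounds $\tau+1,\dots,\tau+n$ a \emph{block}.

\paragraph{General windows.}
Take $n=m+2$, let $\zeta/\gamma_0$ be a uniform $n$th root of unity, and set
\[
\eps=\frac{(1-\gamma_0)^2\gamma_0^n}{8\Lambda},\qquad
\delta=\frac{\eps\gamma_0^n}{2\Lambda}.
\]
In each block, $\bar u_t=0$ for $\tau<t<\tau+n$, and
$\bar u_{\tau+n}\ge\eps\gamma_0^n$.

Suppose a block has no strike. Then $w_t=0$, $|u_t|<\delta$ and
$x_{t+1}=(u_t,0)$ for $\tau<t<\tau+n$. The window at time $\tau+n$ reaches back
only to $\tau+2$, so $|u_{\tau+n}|\le\Lambda\delta=\eps\gamma_0^n/2$. This gives
$|\Delta_{\tau+n}|\ge\delta$, a contradiction. So every block has a strike.

Young's convolution inequality gives
$\sum_t|u_t^\zeta|^2\le N\eps^2/(1-\gamma_0)^2$. By \eqref{eq:example},
\[
\Reg\ge N\delta-\frac{2N\eps^2}{(1-\gamma_0)^2}
=\Bigl\lfloor\frac{T-2}{m+2}\Bigr\rfloor\frac{(1-\gamma_0)^2\gamma_0^{2m+4}}{32\Lambda^2}.
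\]

\paragraph{Disturbance-action policies.}
Take $n=m+1$, $\zeta=\gamma_0$, $\eps=(1-\gamma_0)/8$ and
$\delta=\eps\gamma_0^n$. Then $0\le\bar u_t\le\frac18$ and
$\sum_t\bar u_t\le N/8$. If a block had no strike, then
$w_{\tau+1}=\dots=w_{\tau+m}=0$ would force $u_{\tau+n}=0$, whereas
$\bar u_{\tau+n}\ge\delta$. So again every block has a strike.

Let $I_t$ be the indicator of a strike in round $t$. In \eqref{eq:example}, the
learner's $t$th summand exceeds the comparator's by at least
$|\Delta_t|(I_t-4\bar u_t)\ge\delta(I_t-4\bar u_t)$. Hence
\[
\Reg\ge\frac{N\delta}2-1
=\Bigl\lfloor\frac{T-2}{m+1}\Bigr\rfloor\frac{(1-\gamma_0)\gamma_0^{m+1}}{16}-1 .
\]

\paragraph{The logarithmic term.}
This is the classical Bayesian argument for the square loss
\citep[cf.][]{Vov01}. Let $z_t=\frac14$ and $y_t=-\gamma_0\xi_t/2$, where
$\vartheta$ is uniform on $[0,1]$ and, given $\vartheta$, the $\xi_t$ are
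i.i.d.\ Bernoulli$(\vartheta)$. Up to a term common to all policies, round $t$
costs $2|u_t-\gamma_0\xi_t/4|^2$. The comparator with
$\zeta/(1-\zeta)=\gamma_0\vartheta$ converges geometrically to the input
$\gamma_0\vartheta/4$. Before round $t$, the expected posterior variance of
$\vartheta$ is $1/(6(t+1))$. So every learner has expected regret at least
$\sum_{t<T}\gamma_0^2/(48(t+1))-C$. Taking the worse of the two adversaries
proves part (a). \qed

\section{Conclusion}

Apart from stable scalar systems with expensive inputs, no deterministic rule
for retuning a feedback gain can compete with the best fixed gain. Some
relaxation is therefore needed for statistical reasons, and the window used by
\citet{FS20} is essentially the shortest their parametrization allows. Several
questions remain. What is the exact rate at $\theta=0$? When $d_x=d_u=2$ and $F$
has no real eigenvalue, can state feedback compete with a small neighborhood of
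$\Kinf$? Which window does each individual system need? Can the halved window be
attained in time polynomial in the dimension?

\appendix

\section{Proofs from Section \ref*{sec:main}}\label{app:main}

The first two proofs use the notation of Section~\ref{sec:scalar}.

\subsection{Proof of Lemma \ref*{lem:scalarup}}

Let $L_t(\alpha)$ be the cost \eqref{eq:parseval} on the sequence
$(w_1,\dots,w_{t-1},0,\dots)$. The learner plays the gain with pole
\[
\alpha_t=\arg\min_{\alpha\in I}\ L_t(\alpha)+\lambda\tau(\alpha)^2,
\]
where $\lambda=1$ if $\theta>0$ and $\lambda=\sqrt T$ if $\theta=0$. Its states
are bounded because $|\alpha_t|\le\gamma_0$. With
$P_\alpha=\phi(\alpha)/(1-\alpha^2)$, we have
\[
h_t(\alpha):=L_{t+1}(\alpha)-L_t(\alpha)=P_\alpha w_t(2\alpha x_t^\alpha+w_t),
\qquad \alpha x_t^\alpha=\sum_{i\ge1}\alpha^iw_{t-i}.
\]
So $h_t$ is Lipschitz on $I$ with constant
$G_t=C\sum_{i\ge0}(i+1)\gamma_0^iw_{t-i}^2$.

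\paragraph{Movement.}
Let $E_t=\sum_{j\le t}w_j^2$. By Lemma~\ref{lem:convex}, the objective defining
$\alpha_{t+1}$ is $c(\lambda+\theta E_t)$-strongly convex in $\tau$, and $\tau$
is bi-Lipschitz on $I$. Since $\alpha_t$ minimizes the previous objective,
\[
c(\lambda+\theta E_t)|\alpha_{t+1}-\alpha_t|^2
\le h_t(\alpha_t)-h_t(\alpha_{t+1})\le G_t|\alpha_{t+1}-\alpha_t|.
\]
As $E_t$ is nondecreasing, the total movement satisfies
\[
\mathcal V:=\sum_{t\le T}|\alpha_{t+1}-\alpha_t|
\le C\sum_{t\le T}\frac{w_t^2}{\lambda+\theta E_t}.
\]
This is at most $C\log T$ if $\theta>0$, and at most $C\sqrt T$ if $\theta=0$.

\paragraph{Regret.}
Since $x_{t+1}=\alpha_tx_t+w_t$, the learner's stage cost is
\[
\phi(\alpha_t)x_t^2=P_{\alpha_t}(x_t^2-x_{t+1}^2)+P_{\alpha_t}w_t(2\alpha_tx_t+w_t).
\]
By summation by parts, the first terms add up to at most $C\mathcal V$. The
second term is within $C(|x_t-x_t^{\alpha_t}|+|\alpha_{t+1}-\alpha_t|)$ of
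$h_t(\alpha_{t+1})$. Moreover
\[
|x_{t+1}-x_{t+1}^{\alpha_{t+1}}|\le\gamma_0|x_t-x_t^{\alpha_t}|+C|\alpha_{t+1}-\alpha_t| .
\]
Therefore $J_T(\pi;\bw)\le\sum_th_t(\alpha_{t+1})+C\mathcal V$. The
be-the-leader inequality \citep[Lemma~3.1]{CL06} says that playing, in each
round, the minimizer of the losses up to and including that round is at least as
good as any fixed point. With the regularizer as an initial loss, it gives
$\sum_th_t(\alpha_{t+1})\le\min_IL_{T+1}+C\lambda$. Since
$L_{T+1}(\alpha)\le J_T(\alpha;\bw)+C$, we conclude that
$\Reg\le C(\lambda+\mathcal V)$. \qed

\subsection{Proof of Lemma \ref*{lem:scalarlow}}

The first diagonal entry of $Q$, namely $r-\theta$, exceeds the second. So the
eigenvalues of $Q$ are distinct, and the larger one, $\mu$, has an eigenvector
$(1,\alpha_0)$ with $|\alpha_0|<1$.

Let $z_t$ be the state under the pole $\alpha_0$, and let $e_t=x_t-z_t$. The
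adversary can select any $z_{t+1}\in[-\frac12,\frac12]$ by playing
$w_t=z_{t+1}-\alpha_0z_t$. It does so knowing $e_{t+1}=\xh_t-\alpha_0z_t$. Let
$M\ge1$ be large and $\eta>0$ small, with $M\eta^2\le\frac12$ and
$\alpha_0\pm\eta\in I$. Constants below do not depend on $M$ or $\eta$.

We have $e_1=e_2=0$, and the adversary sets $z_2=\frac12$. From a time $t$ with
$|z_t|=\frac12$ it makes one of two moves.
\begin{itemize}
\item \emph{Short move.} If $|e_{t+1}|>M\eta^2$, set
$z_{t+1}=\frac12\operatorname{sign}(e_{t+1})$.
\item \emph{Long move.} Otherwise set $z_{t+1}=-e_{t+1}$ and $z_{t+2}=-z_t$.
Then $x_{t+1}=0$, so $\xh_{t+1}=0$ and $e_{t+2}=\alpha_0e_{t+1}$.
\end{itemize}
It stops at time $T$ and sets $z_t=0$ for $t>T$. Let $n$ be the number of short
moves.

\paragraph{The learner against $\alpha_0$.}
Since $(x_t,\xh_t)=z_t(1,\alpha_0)+(e_t,e_{t+1})$,
\begin{align*}
J_T(\pi;\bw)-J_T(\alpha_0;\bw)
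&=\sum_{t\le T}\bigl[2\mu z_t(e_t+\alpha_0e_{t+1})+Q(e_t,e_{t+1})\bigr]\\
&\ge2\mu\sum_{t<T}e_{t+1}(z_{t+1}+\alpha_0z_t)-C .
\end{align*}
Here $Q(e_T,e_{T+1})$ absorbs the term linear in $e_{T+1}$. A short move
contributes at least $\frac12(1-|\alpha_0|)M\eta^2$ to the last sum. A complete
long move contributes
\[
e_{t+1}(-e_{t+1}+\alpha_0z_t)+\alpha_0e_{t+1}(-z_t-\alpha_0e_{t+1})
=-(1+\alpha_0^2)e_{t+1}^2\ge-2M^2\eta^4 ,
\]
and an incomplete one contributes at least $-1$. Hence
\begin{equation}\label{eq:s1}
J_T(\pi;\bw)-J_T(\alpha_0;\bw)\ge cM\eta^2n-CM^2\eta^4T-C .
\end{equation}

\paragraph{The pole $\alpha_0$ against its neighbors.}
The function $f(\alpha,\pi/2)=Q(1,\alpha)/(1+\alpha^2)$ is a Rayleigh quotient
with a nondegenerate maximum at $\alpha_0$. By continuity in $\cos\omega$,
\[
N(\alpha_0,\omega)\,\partial_\alpha^2f(\alpha_0,\omega)\le-c+C\cos^2\omega .
\]
We also have $|\tilde w|^2=N(\alpha_0,\cdot)|\tilde z|^2$. Taylor expansion in
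\eqref{eq:parseval} and Parseval's identity now give
\[
J_T(\alpha_0;\bw)-\tfrac12\sum_\pm J_T(\alpha_0\pm\eta;\bw)
\ge\eta^2\Bigl(c\sum_tz_t^2-C\sum_t(z_{t+1}+z_{t-1})^2\Bigr)-C\eta^4T-C .
\]
Here $\sum_tz_t^2\ge(T-1)/8$. The quantity $|z_{t+1}+z_{t-1}|$ is zero in the
middle of a long move and at most $2M\eta^2$ between two long moves. There are
at most $2n+C$ other times at which it is nonzero, and there it is at most $1$.
Adding \eqref{eq:s1}, we obtain
\[
\Reg\ge(cM-C)\eta^2n+(c-CM^2\eta^2)\eta^2T-C .
\]
Choose $M$ large and then $\eta$ small. \qed

\subsection{Proof of Theorem \ref*{thm:random}}\label{app:random}

We construct a distribution under which two different comparators are both
optimal among proper learners. This is the usual source of slow rates for
nonconvex classes \citep[cf.][]{LBW98}.

Write $\gamma=1/8$ and $\beta=\gamma/16$, and let $e_1,e_2,e_3$ be the standard
basis. Here $\Kz=\{K:\|K\|\le\gamma\}$, so a proper learner has
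$\|u_t\|\le\gamma\|x_t\|$ and $\|x_t\|\le8/7$. With
$\Sigma=\mathrm{diag}(16,2,16)$,
\[
J_T=\sum_{t<T}\bigl(\|u_t\|_\Sigma^2+2\langle u_t,w_t\rangle+\|w_t\|^2\bigr)+\|u_T\|_{R_u}^2 .
\]
We drop the common terms $\|w_t\|^2$. The disturbances form
$\lfloor(T-1)/3\rfloor$ blocks
$(\sigma e_1/4,\ \sigma'\beta e_2,\ -\sigma e_3)$, with independent uniform
signs $\sigma,\sigma'$ for each block, and are zero afterwards.

Let $u,u',u''$ be the learner's inputs in a block. The first two inner products
have mean zero. Put $\varrho=\|u'+\sigma'\beta e_2\|\le\frac12$. Since
$\|u''\|\le\gamma\varrho\le\frac1{16}$ and $16s^2-2s$ decreases on
$[0,\frac1{16}]$, the third round costs at least
$\frac14\varrho^2-2\gamma\varrho$.

Let $p=|\langle u',e_2\rangle|$, let $u^\perp$ be the part of $u'$ orthogonal to
$e_2$, and let $p'=\max(p,2\beta)$. Then $|p\pm\beta|\le p'\pm\beta$ and
$p'\pm\beta\ge\beta$. Averaging over $\sigma'$ gives
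\[
\E\varrho^2\ge p^2+\beta^2,\qquad
\E\varrho\le p'+\frac{\|u^\perp\|^2}{2\beta}
\le\frac{2p^2}\gamma+\frac\gamma8+\frac{8\|u^\perp\|^2}\gamma .
\]
As $\|u'\|_\Sigma^2=2p^2+16\|u^\perp\|^2$, the last two rounds cost at least
$-\frac74p^2+\frac14(\beta^2-\gamma^2)$ on average. Averaging over $\sigma$
gives $\E p^2\le\gamma^2(\|u\|^2+\frac1{16})$, and the first round costs at
least $2\|u\|^2$ on average. So the expected cost of a block is at least
\[
J_*=\tfrac14\beta^2-\tfrac{23}{64}\gamma^2 .
\]
The rounds after the last block have nonnegative cost.

Now consider the comparators $u=\pm\gamma(e_2e_1^\top+e_3e_2^\top)x$. Each
starts every block with a state parallel to $e_3$, and plays
\[
0,\qquad\pm\sigma\gamma e_2/4,\qquad\sigma\gamma(\gamma/4\pm\sigma\sigma'\beta)e_3 .
\]
Its block cost is $J_*\mp\frac{11}8\gamma\beta\sigma\sigma'$, and it pays
nothing after the last block. By Khintchine's inequality,
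$\E\,\Reg\ge\frac{11}8\gamma\beta\,\E\bigl|\sum_{\text{blocks}}\sigma\sigma'\bigr|\ge c\sqrt T$.
Some realization of the signs does at least as well for the adversary. \qed

\section{Proofs from Section \ref*{sec:window}}\label{app:window}

We prove Theorem~\ref{thm:window}(b). We first bound the regret of a perturbed
average of comparators, and then choose the perturbation to fit the window.

\subsection{Perturbed averaging}

For $K,K'\in\Kz$, the difference $x_t^K-x_t^{K'}$ follows the closed loop of $K$
driven by $B(K'-K)x_t^{K'}$. So $J_T$ is $CT$-Lipschitz on $\Kz$, and it
suffices to compete with a $1/T$-net $\mathcal N\subseteq\Kz$ with
$\log|\mathcal N|\le C\log T$.

Define $g_t=\|v_t\|_\Sigma^2+2w_t^\top P\xh_t$ for the learner, and $g_t^K$ in
the same way for each $K\in\mathcal N$. Summing \eqref{eq:square} gives
\begin{equation}\label{eq:reduced}
J_T(\pi;\bw)-J_T(K;\bw)\le\sum_{t\le T}(g_t-g_t^K)+C .
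\end{equation}
We have $|g_t^K|\le C\|x_t^K\|\le G$ for a constant $G$. Let $\E_t$ and $\Var_t$
refer to the distribution $\nu_t(K)\propto\exp(-\eta\sum_{j<t}g_j^K)$ on
$\mathcal N$. Define
\begin{gather*}
\bar v_t=\E_tv_t^K,\qquad a_t=\E_t\|x_t^K\|,\qquad e_t=x_t-\E_tx_t^K,\qquad
W_t=\sum_{j=t}^T\rho^{j-t}\|w_j\|,\\
s_t^2=\E_t\|v_t^K-\bar v_t\|_\Sigma^2,\qquad
\sigma_t^2=\E_t\|x_t^K-\E_tx_t^K\|_P^2,\qquad S=\sum_{t\le T}s_t^2 .
\end{gather*}
Note that $\|\bar v_t\|\le Ca_t$ and that $a_t,W_t\le C$. With $\delta_t=0$, the
next lemma is a form of the logarithmic bound of \citet{Xu26}.

\begin{lemma}\label{lem:avg}
For a small enough constant $\eta$, any learner that plays
$v_t=\bar v_t+\delta_t$ satisfies
\begin{align}
\Reg&\le C\log T-\frac S2+C\sum_t\|\delta_t\|\bigl(\|\delta_t\|+a_t+W_t\bigr),\label{eq:avg1}\\
\sum_t\bigl(\sigma_t^2+\|e_t\|^2\bigr)&\le C\Bigl(S+\sum_t\|\delta_t\|^2\Bigr).\label{eq:avg2}
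\end{align}
\end{lemma}
\begin{proof}
Assume $\eta\le1/(2G)$ and $\rho e^{\eta G}\le(1+\rho)/2$. Constants in this
proof do not depend on $\eta$. Let
$\hat\sigma_t^2=\E_t\|\xh_t^K-\E_t\xh_t^K\|_P^2$. From $\xh_t^K=Fx_t^K+Bv_t^K$
we get $\hat\sigma_t\le\rho\sigma_t+s_t$. From $\nu_{t+1}\le e^{2\eta G}\nu_t$
we get $\sigma_{t+1}\le e^{\eta G}\hat\sigma_t$. Since $\sigma_1=0$, it follows
that $\sum_t(\sigma_t^2+\hat\sigma_t^2)\le CS$.

On the bounded range of the comparators, $g_t^K$ is a Lipschitz function of
$(v_t^K,\xh_t^K)$. Hence $\sum_t\Var_t(g_t^K)\le CS$. The inequality
$e^{-x}\le1-x+x^2$ for $|x|\le1$ gives
$\log\E_te^{-\eta g_t^K}\le-\eta\E_tg_t^K+\eta^2\Var_t(g_t^K)$. The left sides
telescope, so
\begin{equation}\label{eq:ew}
\sum_t\E_tg_t^K\le\min_{K\in\mathcal N}\sum_tg_t^K+\frac{\log|\mathcal N|}\eta+C\eta S .
\end{equation}

The tracking error obeys $e_1=0$ and $e_{t+1}=Fe_t+B\delta_t-\Delta_t$, where
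\[
\Delta_t=(\E_{t+1}-\E_t)\xh_t^K
=\frac{\mathrm{Cov}_t(\xh_t^K,e^{-\eta g_t^K})}{\E_te^{-\eta g_t^K}} .
\]
By Cauchy--Schwarz, $\|\Delta_t\|\le C\eta\,\hat\sigma_t\Var_t(g_t^K)^{1/2}$. So
$\sum_t\|\Delta_t\|\le C\eta S$, and $\sum_t\|\Delta_t\|^2\le CS$ because
$\|\Delta_t\|\le C$. Since $\|F^j\|\le C\rho^j$, this proves \eqref{eq:avg2}.

Finally,
\[
g_t-\E_tg_t^K=-s_t^2+\|\delta_t\|_\Sigma^2+2\delta_t^\top\Sigma\bar v_t
+2w_t^\top P(Fe_t+B\delta_t),
\]
and $\|Fe_t+B\delta_t\|\le C\sum_{j\le t}\rho^{t-j}(\|\delta_j\|+\|\Delta_j\|)$.
The last terms therefore sum to at most $C\sum_t\|\delta_t\|W_t+C\eta S$.
Combine this with \eqref{eq:reduced} and \eqref{eq:ew}, and take $\eta$ small,
to obtain \eqref{eq:avg1}.
\end{proof}

\subsection{Quiet rounds}

Let $b_t=\max_{1\le i<m}\|w_{t-i}\|$, with $b_t=0$ if $m=1$. Write $t'=t-m+1$
and $C_0=\kappa_0/(1-\gamma_0)$. Unrolling each comparator for $m-1$ steps gives
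\[
a_t\le C_0b_t+\kappa_0\gamma_0^{m-1}\E_t\|x_{t'}^K\| .
\]
Call round $t$ \emph{quiet} if $b_t<a_t/(2C_0)$. In a quiet round,
\begin{equation}\label{eq:quiet}
b_t<a_t\le C\gamma_0^m\,\E_t\|x_{t'}^K\|\le C_2\gamma_0^m
\end{equation}
for a constant $C_2$. In particular $t'\ge2$.

\begin{lemma}\label{lem:quiet}
We have $\sum_{t\text{ quiet}}(a_t+W_t)\le C(T/m+1)$. In every quiet round,
$\nu_t\le C\nu_{t'}$.
\end{lemma}
\begin{proof}
Call $j$ \emph{loud} if $\|w_j\|>C_2\gamma_0^m$. For a quiet $t$, let $j(t)\ge t$
be the next loud round, with $j(t)=\infty$ if there is none. Then
$a_t+W_t\le C\gamma_0^m+C\rho^{j(t)-t}$. By \eqref{eq:quiet}, each finite $j(t)$
is preceded by $m-1$ rounds that are not loud. So $j(t)$ takes at most $T/m+1$
finite values, and each value contributes at most $C$ to the sum of the second
terms. The first claim follows because $\gamma_0^m\le C/m$.

For a quiet $t$ and $t'\le j<t$, we have
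$|g_j^K|\le C\|x_j^K\|\le C(\gamma_0^{j-t'}+\gamma_0^m)$. These bounds sum to at
most $C$, which gives the second claim.
\end{proof}

\subsection{Proof of Theorem \ref*{thm:window}(b)}

\paragraph{Disturbance-action policies.}
Play $v_t=0$ in quiet rounds and $v_t=\bar v_t$ otherwise. Then
$\|v_t\|\le Cb_t$ in every round. So $v_t=-Mw_{t-i}$ for some $1\le i\le m$ and
some $\|M\|\le C$, and the learner has the form \eqref{eq:dap}. The perturbation
$\delta_t$ is supported on quiet rounds, where
$\|\delta_t\|\le Ca_t\le C\gamma_0^m$. By \eqref{eq:avg1} and
Lemma~\ref{lem:quiet},
\[
\Reg\le C\log T+C\gamma_0^m(T/m+1).
\]

\paragraph{General windows.}
Let $0<\lambda\le1/(2C_0)$. Constants below do not depend on $\lambda$. Call
round $t$ \emph{silent} if $\max(b_t,\|x_{t'}\|)<\lambda a_t$. Silent rounds are
quiet. In a silent round, let $\delta_t$ have norm $\lambda a_t$ and point along
$\bar v_t-\Kinf x_t$ (in any direction if that vector is zero). This ensures
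$\|u_t\|\ge\lambda a_t$. In all other rounds let $\delta_t=0$.

We first check the gain. The window at time $t+1$ contains $u_t$, $x_{t'}$ and
$w_{t'},\dots,w_t$. Whether or not $t$ is silent, it follows that
$r_{t+1}\ge\max(\lambda a_t,\|w_t\|)$. Also $a_{t+1}\le C(a_t+\|w_t\|)$. Hence
\[
\|u_{t+1}\|\le C\bigl(\|x_{t+1}\|+a_{t+1}\bigr)\le C_3\,r_{t+1}/\lambda
\]
for a constant $C_3$, and $u_1=0$. We set $\lambda=C_3/\Lambda$, so that the
learner has window $m$ and gain $\Lambda$. The assumption $\Lambda\ge C$ makes
$\lambda$ as small as we need.

We next bound the perturbation. In a silent round, \eqref{eq:quiet} and
Lemma~\ref{lem:quiet} give
\[
a_t\le C\gamma_0^m\,\E_{t'}\|x_{t'}^K\|
\le C\gamma_0^m\bigl(\|x_{t'}\|+\|e_{t'}\|+\sigma_{t'}\bigr).
\]
Since $\|x_{t'}\|<\lambda a_t$, the first term can be moved to the left side. So
$\|\delta_t\|\le C\lambda\gamma_0^m(\|e_{t'}\|+\sigma_{t'})$. Using
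\eqref{eq:avg2} and once more that $\lambda$ is small, we get
$\sum_t\|\delta_t\|^2\le C\lambda^2\gamma_0^{2m}S$.

Recall that $\|\delta_t\|\le a_t$ and $a_t+W_t\le C$. By Cauchy--Schwarz and
Lemma~\ref{lem:quiet}, the last term of \eqref{eq:avg1} is at most
\[
C\lambda\gamma_0^m\sqrt{S\,(T/m+1)}\ \le\ \frac S2+C\lambda^2\gamma_0^{2m}(T/m+1).
\]
The term $S/2$ cancels, which leaves
$\Reg\le C\log T+CT\gamma_0^{2m}/(m\Lambda^2)$. \qed

\end{document}
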